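# A Short Proof of the Q-Score Matching Theorem via Small Jumps of the Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-score matching trains a diffusion policy by aligning its score with the action gradient of its Q-function. It rests on a theorem of Psenka, Escontrela, Abbeel and Ma, which says that an optimal score is aligned in this way wherever the process goes. Their proof tracks Taylor errors through every return of a path to a small ball. We give a one-page proof from the Markov property and Grönwall's inequality: a change of score is a limit of small jumps of the action, and no jump lowers the Q-function. The proof allows degenerate noise, any discount factor and any initial law, and it also identifies the constant of proportionality. The original statement leaves the regularity of $\nabla_aQ$ unspecified. We ask only that it be continuous at the point in question. We show that the statement becomes false if this is weakened to existence of $\nabla_aQ$ everywhere, or replaced by differentiability of $Q$ at that point.

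## 1 Introduction

A diffusion policy produces actions by following a vector field $\Psi$, called its score, in the presence of noise. Reinforcement learning supplies no samples from which to learn the best score, so a target must come from the rewards. Psenka et al. (2024) proposed the target $\nabla_aQ$. Their main result (Theorem 4.3, with deterministic version Theorem 4.1) states that an optimal score is a positive multiple of $\nabla_aQ$ at each point of the support of the process where this gradient is nonzero.

Their proof bends the score toward $\nabla_aQ$ inside a small ball. The difficulty is that paths can return to the ball. The argument therefore treats no returns, finitely many returns and infinitely many returns separately, runs a backward induction on the errors, and then conditions on the returns to handle noise.

We avoid this analysis by keeping the old score and letting the action *jump* slightly uphill at times $0,h,2h,\dots$. Between jumps, the old Q-function satisfies its Bellman identity exactly. At a jump, it cannot decrease. These two facts telescope with no error term, however often the path returns. As $h\to0$, the jumps turn into the desired change of score.

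Section 2 sets up the model and the jump process. Section 3 explains why the usual argument through Itô's formula does not cover the theorem, and Section 4 states the results. The whole proof of the main theorem is in Appendices A.1 and A.2. The remaining appendices examine the regularity convention.

### 1.1 Related work

We know of no other proof of the theorem in its original generality. The closest results come from reinforcement learning and from control.

#### 1.1.1 Policy improvement in reinforcement learning

**Q-score matching:** The model, the notion of support and the idea of changing the score by a bump function are from Psenka et al. (2024). Hua et al. (2025, Theorem 2) prove score improvement for a variant with a quadratic penalty on the score, assuming that $Q$ is twice continuously differentiable.

**Performance differences:** Our telescoping step is the classical policy improvement argument (Howard, 1960; Kakade & Langford, 2002). Zhao et al. (2023) give a version for diffusions through the second-order equation of the value function.

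**Nonsmooth values:** Asero et al. (2026) prove policy improvement without differentiability, using backward stochastic equations. They assume locally uniformly elliptic noise, whereas here the noise may vanish.

#### 1.1.2 Optimal control and splitting

Kim et al. (2020) study deterministic control with $|\dot a|\le C$ and obtain the rule $\dot a=C\nabla_aQ/|\nabla_aQ|$ from a Hamilton–Jacobi–Bellman equation. Their $Q$ is the optimal value over open-loop controls from every starting point. Here $Q$ belongs to a feedback that is optimal for only one initial law. Their semi-discrete scheme also moves the action by jumps. The general device of alternating two evolutions to approximate their sum is Lie–Trotter splitting (Trotter, 1959). We prove the instance of it that we need.

## 2 Problem formulation

### 2.1 Notation

1. A state–action pair is $x=(s,a)\in\mathbb R^n\times\mathbb R^m$. For $v\in\mathbb R^m$, we write $x+v$ for $(s,a+v)$. We also write $r(x)$ for $r(s)$.
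2. The open ball of radius $\epsilon$ about $x$ is $B_\epsilon(x)$.
3. For a step size $h>0$, we set $\underline t=h\lfloor t/h\rfloor$.

### 2.2 Definitions

The pair $X_t=(s_t,a_t)$ solves

$$
dX_t=b_\Psi(X_t)\,dt+\Sigma(X_t)\,dB_t,\qquad b_\Psi=(F,\Psi),\quad \Sigma=\operatorname{diag}(\Sigma_s,\Sigma_a). \tag{1}
$$

Here $B$ is a standard Brownian motion, and $F,\Psi,\Sigma$ are globally Lipschitz. Fix a continuous reward $r:\mathbb R^n\to[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial law $\mu$. Define

$$
Q^\Psi(x)=\mathbb E_x\int_0^\infty\gamma^t r(X_t)\,dt,\qquad J(\Psi)=\int Q^\Psi\,d\mu .
$$

We use the basic facts about Lipschitz equations (Øksendal, 2003, Theorems 5.2.1 and 7.1.2). From a square-integrable initial point, (1) has a unique strong solution, with continuous paths and second moments bounded on bounded time intervals. The solution is a time-homogeneous Markov process. The Markov property gives the Bellman identity

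$$
Q^\Psi(x)=\mathbb E_x\Big[\int_0^h\gamma^t r(X_t)\,dt+\gamma^hQ^\Psi(X_h)\Big]. \tag{2}
$$

**Admissible scores.** Fix $C\in(0,\infty]$. A score is *admissible* if it is Lipschitz, with any constant, and $|\Psi|\le C$. For finite $C$, this is the class specified in the closing note of Psenka et al. A score is *optimal* if it maximizes $J$ in this class. All our perturbations are smooth, so the results also hold for the class of smooth admissible scores.

**Support.** A point $x_0$ is *in the support* of the process if, for every $\epsilon>0$, the process started from $\mu$ enters $B_\epsilon(x_0)$ with positive probability.

**The action gradient.** The original theorems refer to $\nabla_aQ$ without stating a regularity hypothesis, so a convention is needed. We call $x_0$ *regular* for $Q$ if $\nabla_aQ$ exists near $x_0$ and is continuous at $x_0$. If $Q$ is $C^1$, every point is regular. No derivative in $s$ is required.

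### 2.3 Time discretization

Let $\phi:\mathbb R^{n+m}\to[0,1]$ be Lipschitz and let $v\in\mathbb R^m$. To approximate the score $\Psi+\phi v$, we discretize only the added drift. Given $h>0$ and $Z_0=x$, define the *jump process* $Z$ as follows. On each interval $(kh,(k+1)h]$, it solves (1) with the unchanged score $\Psi$, started at time $kh$ from

$$
Z_{kh}+h\,\phi(Z_{kh})\,v. \tag{3}
$$

Thus $Z_{kh}$ is the position just before a jump.

## 3 Policy improvement for smooth Q-functions

Suppose that $Q^\Psi$ is $C^2$ and that $\phi$ has compact support. Let $Y$ be the process with score $\Psi+\phi v$. The usual argument derives the Kolmogorov equation for $Q^\Psi$ and applies Itô's formula along $Y$, which gives

$$
J(\Psi+\phi v)-J(\Psi)=\mathbb E_\mu\int_0^\infty\gamma^t\phi(Y_t)\,\langle\nabla_aQ^\Psi(Y_t),v\rangle\,dt .
$$

The model does not supply this smoothness, even with smooth data. Take any instance with $\gamma=e^{-1}$. Append a state coordinate with $\dot z=3z$ and $z_0=0$, and average the reward with $(1+\tanh z)/2$. Optimal scores remain optimal, and $\nabla_aQ$ is simply halved. However, $Q$ acquires the term $\frac14\int_0^\infty e^{-t}\tanh(e^{3t}z)\,dt$, whose slope at $z=0$ is infinite. So $Q$ is differentiable at no point of the support.

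The jump process replaces both the Kolmogorov equation and Itô's formula by the identity (2).

## 4 Policy optimization via small jumps of the action

We number the results as in Psenka et al. (2024). Throughout, $\Psi^*$ is an optimal score and $Q=Q^{\Psi^*}$. Each result concludes that

$$
C<\infty\quad\text{and}\quad \Psi^*(x_0)=\alpha\,\nabla_aQ(x_0),\qquad \alpha=\frac{C}{|\nabla_aQ(x_0)|}>0. \tag{4}
$$

### 4.1 Non-stochastic setting

**Theorem 4.1 (Alignment along a trajectory).** *Let $\Sigma=0$ and $\mu=\delta_0$. Then (4) holds at every regular point $x_0$ of the optimal trajectory with $\nabla_aQ(x_0)\ne0$. If $r$ is smooth, regularity may be replaced by differentiability of $Q$ at $x_0$.*

**Corollary 4.2.** *Let $\Sigma=0$ and let $\mu$ be arbitrary. Then (4) holds at every regular point $x_0$ in the support of the optimal process with $\nabla_aQ(x_0)\neq0$. If $\mu$ has full support, this support is the whole space.*

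The original corollary claims the whole space for every absolutely continuous $\mu$. Section 4.3 shows that a support condition is needed.

### 4.2 Stochastic setting

The main theorem contains the corollary and the first assertion of Theorem 4.1 as special cases. The last assertion of Theorem 4.1 is proved in Appendix A.3.

**Theorem 4.3 (Alignment on the support).** *For any globally Lipschitz $F,\Sigma_s,\Sigma_a$ and any initial law $\mu$, (4) holds at every regular point $x_0$ in the support of the optimal process with $\nabla_aQ(x_0)\ne0$.*

The proof is in Appendix A.2. Without a norm bound, the theorem says that $\nabla_aQ$ vanishes at all regular points of the support.

The original text suggests two other readings of $\nabla_aQ$. Its statement needs only that this gradient exist. Its proof invokes a first-order expansion of $Q$ at the single point $x_0$. The theorem is false under both readings.

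**Proposition 4.4.** *In each of the following situations, there is an instance with smooth data, $C=1$ and $\mu=\delta_0$ in which $\Psi^*\equiv-1$ is optimal and $\nabla_aQ(0)>0$:*

1. *$\Sigma=0$, and $\nabla_aQ$ exists everywhere;*
2. *$\Sigma$ is positive semidefinite, and $Q$ is differentiable at $0$.*

The examples are constructed in Appendix B.

### 4.3 A pedagogical example on the support

Let $\kappa\ge0$ be smooth and positive exactly on $(-1,1)$. Take

$$
s=(\tau,y),\qquad \dot\tau=1,\qquad \dot y=\kappa(\tau)\tanh a,\qquad r=\tfrac12(1+\tanh y).
$$

Let $\mu$ be absolutely continuous and concentrated on $\{\tau>1\}$. Actions then have no effect on $J$, so $\Psi^*=0$ is optimal. Its Q-function is $C^1$, and $\partial_aQ>0$ on $\{\tau<1\}$. Alignment fails throughout this region, which the process never visits.

## 5 Conclusion

The alignment theorem follows from one observation: moving the action uphill for the old Q-function can only help. Making these moves by jumps keeps the Bellman identity exact and removes the need to count returns.

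Proposition 4.4 shows that some regularity convention is unavoidable, but we do not claim that ours is the weakest possible. In particular, we have not decided whether Theorem 4.3 extends to discontinuity points of $\nabla_aQ$ when $Q$ is differentiable everywhere.

## A Proofs

**A guide for the reader.** Sections A.1 and A.2 form the complete proof of Theorem 4.3. They use nothing that comes after them.

### A.1 Uphill jumps improve the score

**Lemma A.1.** *Let $\phi,v$ be as in Section 2.3, let $Q=Q^\Psi$, and let $c>0$. Suppose that, for all sufficiently small $h>0$,*

$$
Q(x+h\phi(x)v)\ge Q(x)+ch\,\phi(x)\quad\text{for every }x. \tag{5}
$$

*Let $Y$ solve (1) with score $\Psi+\phi v$. Then, for every $x$,*

$$
Q^{\Psi+\phi v}(x)\ge Q(x)+c\,\mathbb E_x\int_0^\infty\gamma^t\phi(Y_t)\,dt. \tag{6}
$$

*Proof.* Start $Y$ and the jump process $Z$ at $x$, with the same Brownian motion.

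**Summing the gains.** Apply (5) at the jump (3), and then (2) until the next jump:

$$
\mathbb E\,Q(Z_{kh})+ch\,\mathbb E\,\phi(Z_{kh})\le \mathbb E\Big[\int_0^h\gamma^t r(Z_{kh+t})\,dt+\gamma^hQ(Z_{(k+1)h})\Big].
$$

Multiply by $\gamma^{kh}$ and sum over $k\ge0$. Since $Q$ is bounded, its terms telescope. Using $\gamma^{\underline t}\ge\gamma^t$, we get

$$
Q(x)+c\,\mathbb E\int_0^\infty\gamma^t\phi(Z_{\underline t})\,dt\le\mathbb E\int_0^\infty\gamma^t r(Z_t)\,dt. \tag{7}
$$

**Letting $h\to0$.** The jumps before time $t$ add up to $v\int_0^t\phi(Z_{\underline u})\,du+R_t$, where $|R_t|\le h|v|$. Hence

$$
\begin{aligned}
Z_t-Y_t={}&\int_0^t\big(b_\Psi(Z_u)-b_\Psi(Y_u)\big)\,du+\int_0^t\big(\Sigma(Z_u)-\Sigma(Y_u)\big)\,dB_u\\
&+v\int_0^t\big(\phi(Z_{\underline u})-\phi(Y_{\underline u})\big)\,du+v\int_0^t\big(\phi(Y_{\underline u})-\phi(Y_u)\big)\,du+R_t .
\end{aligned}
$$

Fix $T$, and put $e(t)=\sup_{u\le t}\mathbb E|Z_u-Y_u|^2<\infty$. The Lipschitz bounds, Cauchy–Schwarz and the Itô isometry give, for $t\le T$,

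$$
e(t)\le K\int_0^te(u)\,du+K\Big(h^2+\mathbb E\int_0^T|\phi(Y_{\underline u})-\phi(Y_u)|^2\,du\Big),
$$

with $K$ independent of $h$. The last bracket tends to $0$ by continuity of paths and bounded convergence. Grönwall's inequality gives $e(T)\to0$. Thus, for each $t$, both $Z_t$ and $Z_{\underline t}$ tend to $Y_t$ in probability. Since $r$ and $\phi$ are bounded and continuous, (7) becomes (6) in the limit. ∎

### A.2 Proof of Theorem 4.3

Put $p=\nabla_aQ(x_0)\ne0$, and suppose that (4) fails. By the equality case of Cauchy–Schwarz,

$$
\langle p,\Psi^*(x_0)\rangle<C|p|=\sup_{|w|<C}\langle p,w\rangle .
$$

This also holds when $C=\infty$. So there is a vector $v$ with

$$
|\Psi^*(x_0)+v|<C,\qquad 2c:=\langle p,v\rangle>0. \tag{8}
$$

By continuity, $|\Psi^*+v|<C$ and $\langle\nabla_aQ,v\rangle\ge c$ on some ball $B_{2\epsilon}(x_0)$. Choose a smooth $\phi$ with values in $[0,1]$ that is positive exactly on $B_\epsilon(x_0)$. The score $\Psi^*+\phi v$ is admissible, because $\{|w|\le C\}$ is convex. The mean value theorem gives (5) whenever $h|v|<\epsilon$.

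Integrate (6) against $\mu$ and use optimality:

$$
0\ge J(\Psi^*+\phi v)-J(\Psi^*)\ge c\,\mathbb E_\mu\int_0^\infty\gamma^t\phi(Y_t)\,dt .
$$

Since paths are continuous, almost surely $\phi(Y_t)=0$ for all $t$. Then $Y$ solves (1) with score $\Psi^*$, so by uniqueness it is the optimal process. That process therefore almost surely never enters $B_\epsilon(x_0)$. This contradicts the assumption that $x_0$ is in its support. ∎

### A.3 The last assertion of Theorem 4.1

For a single deterministic trajectory, the one-point Taylor expansion used by Psenka et al. does suffice. We combine it with telescoping.

*Proof.* Let $X$ be the optimal trajectory, and let $Q$ be differentiable at $x_0=X_{t_0}$. If (4) fails, choose $v,c$ as in (8). Put $b_0=b_{\Psi^*}(x_0)$. We will let $\epsilon\to0$, with the following step size.

- If $b_0\ne0$, take $h=\epsilon$. In this case, first scale down $v$ and $c$ so that $|v|\le|b_0|/4$.
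- If $b_0=0$, take $h\le1$ to be a sufficiently small constant.

Let $\phi$ be smooth, with $0\le\phi\le\epsilon/h$, equal to $\epsilon/h$ on $B_{\epsilon/2}(x_0)$ and zero outside $B_\epsilon(x_0)$. For small $\epsilon$, the score $\Psi^*+\phi v$ is admissible. Let $Y$ be its trajectory from $0$. For $0\le t\le h$, put $Y^k_t=Y_{kh+t}$, and let $X^k_t$ follow $\Psi^*$ from $Y_{kh}$. Telescoping (2) gives

$$
J(\Psi^*+\phi v)-J(\Psi^*)=\sum_{k\ge0}\gamma^{kh}G_k,
$$

where

$$
G_k=\int_0^h\gamma^t\big(r(Y^k_t)-r(X^k_t)\big)\,dt+\gamma^h\big(Q(Y^k_h)-Q(X^k_h)\big).
$$

**One step.** Put $m_k=\int_0^h\phi(Y^k_t)\,dt$. If $m_k=0$, then $G_k=0$. Otherwise $Y^k$ meets $B_\epsilon(x_0)$. Both arcs have speed $O(|x-x_0|+\epsilon/h)$ at a point $x$, so both stay within $O(\epsilon)$ of $x_0$. Grönwall's inequality gives $|Y^k_t-X^k_t|=O(m_k)$, and hence $Y^k_h-X^k_h=m_kv+O(hm_k)$. Expanding $Q$ at $x_0$, we obtain uniformly in $k$

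$$
G_k\ge(2c-O(h))\,m_k-o(\epsilon)\ge c\,m_k-o(\epsilon).
$$

**The total error is $o(\epsilon)$.** It suffices that $\sum_{k:\,m_k>0}\gamma^{kh}=O(1)$. This is clear for constant $h$. If $b_0\neq0$, then on a fixed ball about $x_0$ the velocity of $Y$ is within $|b_0|/2$ of $b_0$. So there is a fixed $\delta>0$ such that two visits to $B_\epsilon(x_0)$ less than $\delta$ apart in time are at most $4\epsilon/|b_0|$ apart. Each time interval of length $\delta$ therefore meets $O(1)$ steps with $m_k>0$, which gives the bound.

**The total gain is at least of order $\epsilon$.** Put $M=\int_0^{t_0+1}\phi(Y_t)\,dt$. Grönwall's inequality gives $|Y_t-X_t|\le KM$ on $[0,t_0+1]$, with $K$ independent of $\epsilon$. After $t_0$, the path $X$ stays in $B_{\epsilon/4}(x_0)$ for at least a constant multiple of $h$. Either $KM\ge\epsilon/4$, or $\phi(Y_t)=\epsilon/h$ throughout that time. In both cases $M\ge c'\epsilon$ for a constant $c'>0$.

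Thus $J$ increases by at least $cc'\gamma^{t_0+1}\epsilon-o(\epsilon)$, which is positive for small $\epsilon$. This contradicts optimality. ∎

## B Additional examples: proof of Proposition 4.4

Both examples have a scalar action, $C=1$, $\gamma=e^{-1}$, $\Sigma_a=0$, $\mu=\delta_0$ and $\Psi^*\equiv-1$. Fix smooth functions $\kappa,g:\mathbb R\to[0,1]$ such that:

- $\kappa$ is supported in $[-1,1]$, and $\kappa(0)=1$;
- $g=0$ on $(-\infty,1]$, and $g=1$ on $[2,\infty)$.

The state includes coordinates $\tau,y$. Writing $\theta=\frac12\tanh(a+\tau)$, set

$$
\dot\tau=1,\qquad \dot y=-\theta\kappa'(\tau),\qquad \nu=y+\theta\kappa(\tau).
$$

Under every admissible score, $\dot\nu=\kappa\dot\theta\in[0,1]$. Under $\Psi^*$, the quantity $\nu$ is constant.

### B.1 The action gradient exists everywhere

Add a scalar state coordinate $z$ with $\dot z=-\theta\,(\tau\kappa(\tau))'$, and put $\xi=z+\theta\tau\kappa(\tau)$. Then $\dot\xi=\tau\dot\nu$. For $\tau\ge1$, the pair $(y,z)=(\nu,\xi)$ is constant in time.

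Choose a smooth $\chi(y,z)$ with $|\chi|\le\frac12$ and compact support in $\{|z|<y^2/2\}$. Take it odd in $y$, nonnegative for $y>0$, and positive at $(1,0)$. Set

$$
r=\tfrac12+g(\tau)\,\chi(e^\tau y,e^{2\tau}z).
$$

**Optimality.** From the origin, every admissible score gives $0\le\nu_t\le t$. Hence $\xi_t=\int_0^tu\,d\nu_u\ge\nu_t^2/2$. The reward is therefore always $\frac12$, and every score is optimal.

**The gradient.** For $\tau\ge1$, $Q$ does not depend on $a$. For $\tau<1$,

$$
Q=\tfrac12+e^\tau H(\nu,\xi),\qquad H(\nu,\xi)=\int_1^\infty e^{-u}g(u)\,\chi(e^u\nu,e^{2u}\xi)\,du .
$$

Since $\chi$ has compact support, $H$ is smooth away from $(0,0)$. Varying $a$ moves $(\nu,\xi)$ smoothly along a line of slope $\tau$, so it remains to examine $H(\nu,\tau\nu)$ near $\nu=0$.

If $\tau\ne0$, this function vanishes for $|\nu|\le2|\tau|$. If $\tau=0$, the substitution $y=e^u|\nu|$ shows that for small $|\nu|$ it equals $\lambda\nu$, where $\lambda=\int_0^\infty\chi(y,0)\,y^{-2}\,dy>0$. Thus $\partial_aQ$ exists everywhere, and $\partial_aQ(0)=\lambda/2>0$. ∎

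### B.2 The Q-function is differentiable at the point

Instead add state coordinates $w,z\in\mathbb R^3$ with

$$
dw=\sigma(w)\,dW,\qquad dz=-\theta\,d\big(\kappa(\tau)w\big).
$$

Here $W$ is a three-dimensional Brownian motion. The function $\sigma:\mathbb R^3\to[0,1]$ is smooth, equals $1$ for $|w|\le2$, and vanishes for $|w|\ge3$.

The noise of $(w_i,z_i)$ is $\sigma q\,dW_i$, with $q=(1,-\theta\kappa)^\top$. The positive semidefinite block $\sigma qq^\top/|q|$ gives the same law, so the example has the required form. Started near the origin, $w$ is a martingale confined to $|w|\le3$. We multiply the factors of $w$ in the drift and reward by a smooth cutoff equal to $1$ for $|w|\le3$ and $0$ for $|w|\ge4$. The coefficients are then globally Lipschitz.

Put $\xi=z+\theta\kappa(\tau)w$, so that $d\xi=w\,d\nu$. Again $(y,z)=(\nu,\xi)$ is constant in time for $\tau\ge1$. For a constant $\delta\in(0,1]$ chosen below, set

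$$
r=\tfrac12+\tfrac1{20}\,g(\tau)\Big(\delta\tanh y-\sum_{i=1}^3w_i\tanh(e^{3\tau}z_i)\Big).
$$

With the cutoff, $r$ takes values in $[0,1]$.

**The gradient.** Let

$$
g_0=\int_1^\infty e^{-u}g(u)\,du\in(0,1),\qquad f(\zeta)=\int_1^\infty e^{-u}g(u)\tanh(e^{3u}\zeta)\,du .
$$

Under $\Psi^*$, both $\nu$ and $\xi$ are constant. Since $w$ is a martingale, near the origin we have

$$
Q=\tfrac12+\tfrac1{20}\,e^\tau\Big(\delta g_0\tanh\nu-\sum_iw_if(\xi_i)\Big).
$$

The function $f$ is continuous and $f(0)=0$, so the sum is $o(|x|)$. Hence $Q$ is differentiable at $0$, with $Q(0)=\frac12$ and $\partial_aQ(0)=\delta g_0/40>0$.

**Optimality.** For any admissible score,

$$
20\big(J-\tfrac12\big)\le\delta\,\mathbb E\,\nu(1)-P,\qquad P=\sum_i\mathbb E\big[w_i(1)f(\xi_i(1))\big]. \tag{9}
$$

Apply the product rule to $w_i\tanh(e^{3u}\xi_i)$ for each fixed $u$, and then use Tonelli's theorem:

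$$
P=\mathbb E\int_0^1\sum_iw_i^2D(\xi_i)\,d\nu,\qquad D(\zeta)=\int_1^\infty e^{2u}g(u)\operatorname{sech}^2(e^{3u}\zeta)\,du\in(0,\infty].
$$

For $0<\eta\le1$, put $\rho_t=(\eta+\int_0^t|w|\,d\nu)^{1/3}$ and $U=|w|/\rho$. On $[0,1]$ we have $\rho\le2$ and $|\xi_i|\le\rho^3$. Restricting the integral for $D$ to the unit interval starting at $2+\log(2/\rho)$ gives $D(\xi_i)\ge c_1\rho^{-2}$, where $c_1=\operatorname{sech}^2(8e^9)$. Therefore

$$
P\ge c_1\,\mathbb E\int_0^1U^2\,d\nu. \tag{10}
$$

Now let $\Phi=\rho^3(|w|^2+\rho^2)^{-1/2}$. Direct differentiation in three dimensions gives

$$
\frac{\partial\Phi}{\partial(\rho^3)}\le\frac1\rho,\qquad \Delta_w\Phi=-3(1+U^2)^{-5/2}.
$$

By Itô's formula and $d\nu\le dt$,

$$
0\le\mathbb E\,\Phi(1)\le\eta^{2/3}+\mathbb E\int_0^1\Big(U-\tfrac32\sigma(w)^2(1+U^2)^{-5/2}\Big)\,d\nu .
$$

The integrand is at most $5U^2-1$. For $U\ge1$, this is immediate. For $U<1$, we have $\sigma(w)=1$, and the bound follows from $U\le(1+U^2)/2$ and $(1+U^2)^{-5/2}\ge1-\frac52U^2$.

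Together with (10), this yields $\mathbb E\,\nu(1)\le\eta^{2/3}+5P/c_1$. Let $\eta\to0$ and take $\delta=c_1/5$. Then (9) gives $J\le\frac12=J(\Psi^*)$, so $\Psi^*$ is optimal. ∎
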